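# A short convergence proof for the accelerated fixed-point iteration for discrete-time algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stabilizable discrete-time algebraic Riccati equation with positive semidefinite state weight and positive definite control weight. Chiang and Fan showed that their accelerated fixed-point iteration converges R-superlinearly, with any prescribed integer order $r\ge 2$, to the minimal positive semidefinite solution. From a suitable initial matrix it converges in the same way to the maximal solution, provided that this solution is stabilizing. We give a short, self-contained proof with the same rates. Its main step is a $2\times2$ block identity that bounds the error by powers of the limiting closed-loop matrix. No Jordan form, splitting of the equation or perturbation argument is needed. For the minimal solution, the proof also gives the exact rate.

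**Key words.** discrete-time algebraic Riccati equation, extremal solution, fixed-point iteration, doubling algorithm, rate of convergence

**AMS subject classifications.** 15A24, 15A45, 65H10, 49N10

## 1. Introduction

The subject of this paper is the discrete-time algebraic Riccati equation (DARE)
$$
X=\mathcal R(X):=H+A^*XA-A^*XB(R+B^*XB)^{-1}B^*XA, \tag{1.1a}
$$
where $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $H\ge0$ and $R>0$. The unknown $X$ is Hermitian, and $\mathcal R(X)$ is defined whenever $R+B^*XB$ is nonsingular. With $G:=BR^{-1}B^*$, the operator takes the compact form
$$
\mathcal R(X)=H+A^*X(I+GX)^{-1}A. \tag{1.1b}
$$

The equation describes the minimum of the cost $\sum_k(x_k^*Hx_k+u_k^*Ru_k)$ along the system $x_{k+1}=Ax_k+Bu_k$. A feedback $u_k=-Fx_k$ produces the closed-loop matrix $A_F:=A-BF$. The pair $(A,B)$ is *stabilizable* if the spectral radius $\rho(A_F)$ is less than $1$ for some $F$. The feedback and the closed-loop matrix attached to $X$ are
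$$
F_X:=(R+B^*XB)^{-1}B^*XA,\qquad T_X:=A-BF_X=(I+GX)^{-1}A .
$$

We write $\mathbb N_n$ for the cone of $n\times n$ positive semidefinite matrices, $\le$ for the order it defines, $\|\cdot\|$ for the spectral norm and $\mathcal R^k$ for the $k$th iterate of $\mathcal R$. The least and greatest solutions in $\mathbb N_n$, when they exist, are $X_{+,m}$ and $X_{+,M}$. Finally, $\rho_{\mathbb D}(T)$ is the largest modulus of an eigenvalue of $T$ in the open unit disk $\mathbb D$, and is $0$ if there is no such eigenvalue.

Doubling algorithms [1, 5] carry out $2^k$ steps of the iteration $X\mapsto\mathcal R(X)$ in $k$ stages. Lin and Chiang [10, 11] replaced the base $2$ by any integer $r\ge2$. Chiang and Fan [4] used the resulting accelerated fixed-point iteration (AFPI) to generate two sequences $\mathbf H_k$ and $\widehat X_k$ at once. Their main theorem, the first theorem of [4, Section 4.3], assumes that $(A,B)$ is stabilizable and takes for $\widehat X_0$ the cost matrix of a stabilizing feedback. It states that
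$$
\limsup_{k\to\infty}\|\mathbf H_k-X_{+,m}\|^{1/r^k}\le\rho_{\mathbb D}(T_{X_{+,m}})^2<1 \tag{1.2}
$$
and, provided that $\rho(T_{X_{+,M}})<1$, that
$$
\limsup_{k\to\infty}\|\widehat X_k-X_{+,M}\|^{1/r^k}\le\rho(T_{X_{+,M}})^2. \tag{1.3}
$$

The harder estimate is (1.2). Detectability is not assumed, so $T_{X_{+,m}}$ may have eigenvalues on or outside the unit circle. In [4] the estimate is derived from a theorem of Chiang [3, Theorem 3.2], whose proof has three stages:

1. an entrywise study of Stein inequalities for Jordan blocks [3, Lemma 2.3];
2. a splitting of the DARE into three smaller equations [3, Lemma 3.3];
3. an asymptotic estimate from [10, Appendix], applied to one of the three.

This is the only earlier proof of (1.2) at this generality that we know. Under stronger hypotheses there are other approaches. Del Moral and Horton [6] obtain an exact error formula for controllable and observable systems through a duality between two Riccati equations. For stabilizable and detectable systems, Lee [9, Theorems 1 and 2] has a very short argument, which gives the rate when the iteration starts above the solution. The sequence in (1.2), however, approaches its limit from below.

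We supply an equally short bound from below, Lemma 2.2(ii), which holds at every positive semidefinite solution. For $P=X_{+,m}$ and $T=T_P$, the two bounds together give an integer $j$ such that
$$
(T^k)^*PT^k\ \le\ P-\mathcal R^k(0)\ \le\ (T^{k-j})^*PT^{k-j},\qquad k\ge j .
$$
The left inequality forces $(T^k)^*PT^k\to0$, so only eigenvalues in $\mathbb D$ contribute to this sequence. The right inequality then passes its rate of decay on to the error. This replaces all three stages above. We have not found Lemma 2.2(ii), or this use of it, in the literature. The other ingredients are known. We credit them where they occur and prove them as well, so that no result on Riccati equations is assumed.

Section 2 contains the two bounds. Section 3 applies them to the plain iteration, and Section 4 proves the main theorem for the AFPI. An example follows in Section 5, and Section 6 concludes.

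## 2. Preliminaries

For $F\in\mathbb C^{m\times n}$, define an affine, order-preserving map on Hermitian matrices by
$$
\mathcal L_F(X):=H+F^*RF+A_F^*XA_F .
$$

### 2.1. Two identities

The first lemma is the classical completion of the square; see, e.g., [8].

**Lemma 2.1.** *Let $X$ be Hermitian with $R+B^*XB$ nonsingular. For every $F\in\mathbb C^{m\times n}$,*
$$
\mathcal R(X)=H+F^*RF_X+A_F^*XT_X, \tag{2.1}
$$
$$
\mathcal L_F(X)-\mathcal R(X)=(F-F_X)^*(R+B^*XB)(F-F_X). \tag{2.2}
$$

*Proof.* The definition of $F_X$ gives
$$
RF-B^*XA_F=(R+B^*XB)(F-F_X), \tag{2.3}
$$
and in particular $RF_X=B^*XT_X$. Substituting $A=BF+A_F$ in $\mathcal R(X)=H+A^*XT_X$ yields (2.1). Since $A_F-T_X=-B(F-F_X)$, it follows that
$$
\mathcal L_F(X)-\mathcal R(X)=(F^*R-A_F^*XB)(F-F_X).
$$
By (2.3), this is (2.2). ∎

Thus $\mathcal R(X)=\mathcal L_{F_X}(X)$, and $\mathcal R$ maps $\mathbb N_n$ continuously into itself. If $R+B^*XB>0$, as is the case for all $X\ge0$, then
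$$
\mathcal R(X)\le\mathcal L_F(X)\ \text{ for all }F,\qquad \mathcal R(X)\le\mathcal R(Y)\ \text{ for all }Y\ge X. \tag{2.4}
$$
The second inequality holds because $\mathcal R(X)\le\mathcal L_{F_Y}(X)\le\mathcal L_{F_Y}(Y)=\mathcal R(Y)$.

### 2.2. Two error bounds

Part (i) of the next lemma is known; see [9, Theorem 1] and, in continuous time, [2, Proposition 4.3]. Part (ii) is the key to our proof. Neither part requires any stability.

**Lemma 2.2.** *Let $P\in\mathbb N_n$ solve (1.1), and put $T=T_P$. Let $X\in\mathbb N_n$ and $k\ge0$.*

(i) *We have $\mathcal R^k(X)-P\le (T^k)^*(X-P)T^k$.*

(ii) *If $P\le cX$ for some $c>0$, then $P-\mathcal R^k(X)\le(c-1)\,(T^k)^*PT^k$.*

*Proof.* The affine map $\mathcal L:=\mathcal L_{F_P}$ fixes $P$, so
$$
\mathcal L^k(Y)=P+(T^k)^*(Y-P)T^k. \tag{2.5}
$$

(i) By (2.4) and induction, $\mathcal R^k(X)\le\mathcal L^k(X)$.

(ii) For $Z,Y\in\mathbb N_n$ put $M(Z,Y):=\begin{bmatrix}Z&P\\P&Y\end{bmatrix}$. Then
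$$
M(\mathcal R(Z),\mathcal L(Y))=
\begin{bmatrix}H&H\\H&H\end{bmatrix}
+\begin{bmatrix}F_Z^*\\F_P^*\end{bmatrix}R\begin{bmatrix}F_Z&F_P\end{bmatrix}
+\begin{bmatrix}T_Z&0\\0&T\end{bmatrix}^*M(Z,Y)\begin{bmatrix}T_Z&0\\0&T\end{bmatrix}. \tag{2.6}
$$
Indeed, the diagonal blocks on the right are $\mathcal L_{F_Z}(Z)=\mathcal R(Z)$ and $\mathcal L(Y)$. The upper right block is $H+F_Z^*RF_P+T_Z^*PT$, which equals $\mathcal R(P)=P$ by (2.1).

Hence $M(Z,Y)\ge0$ implies $M(\mathcal R(Z),\mathcal L(Y))\ge0$. Since $M(X,cP)\ge M(c^{-1}P,cP)\ge0$, we obtain $M(\mathcal R^k(X),\mathcal L^k(cP))\ge0$. Multiplying by $[\,I\ \ {-I}\,]$ on the left and by its adjoint on the right gives
$$
\mathcal R^k(X)+\mathcal L^k(cP)\ge2P .
$$
By (2.5), this is the assertion. ∎

## 3. Extremal solutions of the DARE

Both solutions are constructed by the usual monotone iterations, as in [3, 4]. The rates come from Lemma 2.2.

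### 3.1. The minimal positive semidefinite solution

**Theorem 3.1.** *Suppose that $\mathcal R(W)\le W$ for some $W\in\mathbb N_n$. Then $P:=X_{+,m}$ exists, and $P_k:=\mathcal R^k(0)$ increases to $P$. With $T=T_P$, there is an integer $j\ge0$ such that*
$$
(T^k)^*PT^k\ \le\ P-P_k\ \le\ (T^{k-j})^*PT^{k-j},\qquad k\ge j. \tag{3.1}
$$
*Moreover, $\lim_{k\to\infty}\|P-P_k\|^{1/k}$ exists and is at most $\rho_{\mathbb D}(T)^2<1$.*

*Proof.* By (2.4), the sequence $P_k$ is nondecreasing, and it is bounded above by $W$ and by every solution in $\mathbb N_n$. Its limit $P$ is therefore the least such solution.

The Hermitian matrices $2P_k-P$ vanish on $\operatorname{Ker}P$, because $0\le P_k\le P$. They tend to $P$, which is positive definite on $(\operatorname{Ker}P)^\perp$. Hence $P\le2P_j$ for some $j$. The left inequality in (3.1) is now Lemma 2.2(i) with $X=0$. The right one is Lemma 2.2(ii) with $X=P_j$, $c=2$ and $k-j$ steps.

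If $P=0$, the last assertion is trivial. Otherwise write $P=K^*K$ with $K$ of full row rank. Since $T^*PT\le\mathcal L_{F_P}(P)=P$, we have $\operatorname{Ker}K\subseteq\operatorname{Ker}KT$. Thus $KT=SK$ for a square matrix $S$, and (3.1) gives
$$
\|S^kK\|^2\le\|P-P_k\|\le\|S^{k-j}K\|^2 .
$$
As $K$ has a right inverse, the left inequality shows that $S^k\to0$. So every eigenvalue of $S$ lies in $\mathbb D$. Each is also an eigenvalue of $T$, because a left eigenvector $y^*$ of $S$ yields the left eigenvector $y^*K\ne0$ of $T$. By Gelfand's formula $\|S^k\|^{1/k}\to\rho(S)$, we conclude that
$$
\lim_{k\to\infty}\|P-P_k\|^{1/k}=\rho(S)^2\le\rho_{\mathbb D}(T)^2. \tag{3.2}
$$
∎

The matrix $S$ represents the map induced by $T$ on $\mathbb C^n/\operatorname{Ker}P$, so (3.2) identifies the rate exactly.

### 3.2. The maximal solution

If $\rho(A_F)<1$, then for every Hermitian $Y$ the sequence $\mathcal L_F^k(Y)$ converges to the cost matrix
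$$
W_F:=\sum_{i\ge0}(A_F^i)^*(H+F^*RF)A_F^i\ \ge 0 .
$$
This is the unique solution of the Stein equation $W=\mathcal L_F(W)$.

**Theorem 3.2.** *Suppose that $\rho(A_F)<1$. Then $\mathcal R(W_F)\le W_F$, the solution $Q:=X_{+,M}$ exists, and $\mathcal R^k(W_F)$ decreases to $Q$. If $X\in\mathbb N_n$ satisfies $Q\le cX$ for some $c>0$, then*
$$
\|\mathcal R^k(X)-Q\|\le\max\{\|X-Q\|,\ |c-1|\,\|Q\|\}\;\|T_Q^k\|^2,\qquad k\ge0. \tag{3.3}
$$
*This applies to $X=W_F$, with $c=1$, and to every positive definite $X$.*

*Proof.* By (2.4), $\mathcal R(W_F)\le\mathcal L_F(W_F)=W_F$. Hence $\mathcal R^k(W_F)$ is nonincreasing in $\mathbb N_n$ and converges to a solution $Q\ge0$.

Let $Y$ be any solution with $R+B^*YB>0$, for instance any solution in $\mathbb N_n$. Then $Y\le\mathcal L_F(Y)$ by (2.4), so $Y\le\mathcal L_F^k(Y)\to W_F$. Using (2.4) again, we get $Y=\mathcal R^k(Y)\le\mathcal R^k(W_F)\to Q$. Thus $Q=X_{+,M}$.

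The two parts of Lemma 2.2, with $P=Q$, give (3.3). ∎

**Remark 3.3.** The matrix $Q$ dominates every Hermitian solution $Y$, because the condition $R+B^*YB>0$ is automatic. This follows from a standard unit-circle argument; cf. [4, Theorem 2.5]. Choose $\lambda$ of modulus $1$ that is not an eigenvalue of $T_Y$. Given $v\in\mathbb C^m$, let $x$ solve $\lambda x=T_Yx+Bv$. Expand
$$
x^*Yx=(T_Yx+Bv)^*Y(T_Yx+Bv),
$$
using $T_Y^*YT_Y=Y-H-F_Y^*RF_Y$ and $B^*YT_Y=RF_Y$. The result is
$$
v^*(R+B^*YB)v=x^*Hx+(v-F_Yx)^*R(v-F_Yx)\ge0 .
$$
Being nonsingular, $R+B^*YB$ is positive definite.

## 4. Acceleration of the fixed-point iteration

It remains to check that the AFPI computes the iterates of $\mathcal R$ with indices $r^k$.

### 4.1. Composition of Riccati operators

Let $\mathbb K_n:=\mathbb C^{n\times n}\times\mathbb N_n\times\mathbb N_n$. Each triple $\mathbb X=(A,G,H)\in\mathbb K_n$ defines an operator $\mathcal R_{\mathbb X}:\mathbb N_n\to\mathbb N_n$ by (1.1b), as one sees by taking $B=G^{1/2}$ and $R=I$. For $\mathbb X_i=(A_i,G_i,H_i)\in\mathbb K_n$, $i=1,2$, put $\Delta:=(I+G_1H_2)^{-1}$ and
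$$
\mathbb X_1\star\mathbb X_2:=\bigl(A_2\Delta A_1,\ \ G_2+A_2\Delta G_1A_2^*,\ \ H_1+A_1^*H_2\Delta A_1\bigr).
$$
This is a form of Redheffer's star product [12]. The following rule underlies the algorithms of [1, 10, 11].

**Lemma 4.1.** *For $\mathbb X_1,\mathbb X_2\in\mathbb K_n$, we have $\mathbb X_1\star\mathbb X_2\in\mathbb K_n$ and $\mathcal R_{\mathbb X_1\star\mathbb X_2}=\mathcal R_{\mathbb X_1}\circ\mathcal R_{\mathbb X_2}$ on $\mathbb N_n$.*

*Proof.* Write $(A_3,G_3,H_3)$ for the product. Then $H_3=\mathcal R_{\mathbb X_1}(H_2)\ge0$ and $G_3=\mathcal R_{(A_2^*,H_2,G_2)}(G_1)\ge0$. Given $X\ge0$, set
$$
Z=\mathcal R_{\mathbb X_2}(X),\qquad U=(I+G_1Z)^{-1}A_1,\qquad V=(I+G_2X)^{-1}A_2U .
$$
Then $ZU=H_2U+A_2^*XV$, so the equation $U+G_1ZU=A_1$ becomes
$$
U=\Delta(A_1-G_1A_2^*XV).
$$
Inserting this in $(I+G_2X)V=A_2U$ gives $V=(I+G_3X)^{-1}A_3$. Since $I-H_2\Delta G_1=\Delta^*$,
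$$
\mathcal R_{\mathbb X_1}(Z)=H_1+A_1^*ZU=H_3+A_1^*(I-H_2\Delta G_1)A_2^*XV=H_3+A_3^*XV .
$$
The last expression is $\mathcal R_{\mathbb X_1\star\mathbb X_2}(X)$. ∎

### 4.2. The accelerated iteration

In this notation the algorithm of [4] reads as follows.

**Algorithm AFPI($r$).** Choose an integer $r\ge2$ and $\widehat X_0\in\mathbb N_n$, and set $\mathbf X_0=(A,G,H)$. For $k=0,1,2,\dots$, compute
$$
\mathbf X_{k+1}=(\mathbf A_{k+1},\mathbf G_{k+1},\mathbf H_{k+1}):=\underbrace{\mathbf X_k\star(\mathbf X_k\star(\cdots\star\mathbf X_k))}_{r\text{ factors}},\qquad
\widehat X_{k+1}:=\mathcal R_{\mathbf X_{k+1}}(\widehat X_0).
$$

By Lemma 4.1 and induction, every step is well defined and $\mathcal R_{\mathbf X_k}=\mathcal R^{r^k}$. Evaluating at $0$ and at $\widehat X_0$ gives
$$
\mathbf H_k=\mathcal R^{r^k}(0),\qquad \widehat X_k=\mathcal R^{r^k}(\widehat X_0),\qquad k\ge1. \tag{4.1}
$$
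Associativity of $\star$ is not needed.

### 4.3. Convergence of the AFPI

**Theorem 4.2 (main theorem).** *Let $H\ge0$ and $R>0$, and suppose that $\rho(A_F)<1$ for some $F$. Then $X_{+,m}$ and $X_{+,M}$ exist, and the sequences of AFPI($r$) have the following properties.*

(i) *The sequence $\mathbf H_k$ increases to $X_{+,m}$, and*
$$
\lim_{k\to\infty}\|\mathbf H_k-X_{+,m}\|^{1/r^k}\le\rho_{\mathbb D}(T_{X_{+,m}})^2<1 .
$$

(ii) *Let $\widehat X_0=W_F$, or more generally let $X_{+,M}\le c\widehat X_0$ for some $c>0$. If $\rho(T_{X_{+,M}})<1$, then $\widehat X_k\to X_{+,M}$ and*
$$
\limsup_{k\to\infty}\|\widehat X_k-X_{+,M}\|^{1/r^k}\le\rho(T_{X_{+,M}})^2<1 .
$$

*In both cases, therefore, the convergence is at least R-superlinear with order $r$.*

*Proof.* By Theorem 3.2, $X_{+,M}$ exists and Theorem 3.1 applies with $W=W_F$. In view of (4.1), part (i) is Theorem 3.1 along the indices $r^k$. Part (ii) is (3.3) along the same indices, combined with Gelfand's formula. ∎

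The hypothesis in [4] is that $\rho(T_{X_\star})<1$ for some Hermitian $X_\star$, and the initial matrix there is $W_F$ with $F=F_{X_\star}$. Theorem 4.2 thus contains the theorem of Chiang and Fan in full. Convergence of the plain iteration from other initial matrices is a classical topic; see, e.g., [7].

The companion theorem of [4, Section 4.3] concerns the greatest and least negative semidefinite solutions, $X_{-,M}$ and $X_{-,m}$. As in [4], it follows by passing to a dual equation.

**Corollary 4.3.** *Let $A$ be nonsingular, and let $\operatorname{rank}[A-\lambda I,\ B]=n$ for $0<|\lambda|\le1$. Then $X_{-,M}$ and $X_{-,m}$ exist, and Theorem 4.2 applies to the DARE with coefficients*
$$
(\widehat A,\widehat G,\widehat H):=(I,G,0)\star(A^{-1},0,H'),\qquad H':=A^{-*}HA^{-1}.
$$
*The least and greatest positive semidefinite solutions of this DARE are $-X_{-,M}$ and $-X_{-,m}$. Their closed-loop matrices are $T_{X_{-,M}}^{-1}$ and $T_{X_{-,m}}^{-1}$.*

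*Proof.* Let $Y\ge0$ and $Z=A^{-*}(Y+H)A^{-1}$. By Lemma 4.1, $Y$ solves the dual equation exactly when $Y=Z(I+GZ)^{-1}$. On the other hand, $-Y$ solves (1.1) exactly when $I-GY$ is nonsingular and $Z=Y(I-GY)^{-1}$. Each condition implies $(I+GZ)(I-GY)=I$, so the two are equivalent. The dual closed-loop matrix is the matrix $V$ in the proof of Lemma 4.1, namely
$$
A^{-1}(I+GZ)^{-1}=A^{-1}(I-GY)=T_{-Y}^{-1}.
$$

By the Hautus test [8], $(\widehat A,\widehat G^{1/2})$ is stabilizable unless $y^*\widehat A=\mu y^*$ and $y^*\widehat G=0$ for some $y\ne0$ and $|\mu|\ge1$. Here $\widehat A=A^{-1}(I+GH')^{-1}$ and $\widehat G=A^{-1}G(I+H'G)^{-1}A^{-*}$. Such a vector would satisfy $y^*A^{-1}G=0$, and hence $y^*A^{-1}=y^*\widehat A=\mu y^*$. This gives $y^*[A-\mu^{-1}I,\ B]=0$, contrary to the rank condition. ∎

## 5. An example

The following family, whose case $a=3$ is the first example of [4], can be solved by hand. For $a>0$, let
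$$
A=\operatorname{diag}(a,\tfrac12),\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad R=1,\qquad H=\operatorname{diag}(0,1).
$$
Then $\mathcal R(\operatorname{diag}(x,y))=\operatorname{diag}\bigl(a^2x/(1+x),\,1+y/4\bigr)$. Hence $P=X_{+,m}=\operatorname{diag}(0,\frac43)$, $T_P=A$ and
$$
P-\mathcal R^k(0)=\operatorname{diag}(0,\tfrac43\,4^{-k})=(T_P^k)^*PT_P^k .
$$
The left inequality in (3.1) is thus an equality, and the rate is $1/4$ for every $a$.

- For $a=3$, the bound in Theorem 4.2(i) is attained, and $\rho(T_P)=3$.
- For $a=0.9$, that bound is $0.81$, while (3.2) gives the true value $1/4$.
- For $a=1$ and $F=[1\ \ 0]$, we have $W_F=\operatorname{diag}(1,\frac43)$, $X_{+,M}=P$ and $\rho(T_{X_{+,M}})=1$. Starting from $W_F$ gives $\|\widehat X_k-X_{+,M}\|=1/(1+r^k)$ for $k\geq1$. So superlinear convergence can fail without the spectral condition in Theorem 4.2(ii).

## 6. Concluding remarks

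The rates in Theorem 4.2 come from comparing $\mathcal R$ with one affine map $\mathcal L$, obtained by freezing the feedback at a solution $P\ge0$. Whenever $P\le cX$ with $c>0$, Lemma 2.2 says that
$$
2P-\mathcal L^k(cP)\ \le\ \mathcal R^k(X)\ \le\ \mathcal L^k(X).
$$
Both inequalities follow from the single identity (2.1), and neither depends on the spectrum of $T_P$. This is why closed-loop eigenvalues on or outside the unit circle need no separate treatment for the minimal solution. Like the theorem of [4], Theorem 4.2 gives no rate for the maximal solution when $\rho(T_{X_{+,M}})=1$.
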